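# Ergodic Convergence to a Zero of the Variational Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi and Théra studied the averages generated by Passty's scheme and by the barycentric-proximal method when the extended sum of two maximal monotone operators is maximal. In this note we ask only that the domains meet and that the variational sum, which is larger, be maximal. For bounded orbits, we prove that all weak cluster points of the averages are zeros of this sum, under a regularity condition on the vanishing, nonsummable steps $\lambda_n$. Among nonincreasing steps, this condition is also necessary. It holds for $\lambda_n=n^{-\alpha}$, $0<\alpha\le1$, and fails whenever $n\lambda_n\to0$. For convergence of the whole averaged sequence, we replace local boundedness by a summability condition at the zeros. In particular, for semialgebraic operators on $\mathbb R^d$ whose pointwise sum has a zero, the averages with steps $1/n$ converge although no sum is assumed maximal.

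*Mathematics Subject Classification.* 47H05, 47J25, 90C25.

*Key words and phrases.* Maximal monotone operators, variational sum, extended sum, splitting methods, ergodic convergence.

## 1. Introduction and preliminaries

Convex programs, saddle point problems and many boundary value problems reduce to an inclusion $0\in Tx$, with $T$ maximal monotone on a Hilbert space. The *Proximal Point Algorithm* [13] solves it by iterating resolvents of $T$. When $T$ is built from two simpler operators $A$ and $B$, a *splitting* method uses the resolvents of $A$ and $B$ separately. Passty [11] composes them, and Lehdili and Lemaire [8] average them. If $A+B$ is maximal and has a zero, and the steps lie in $\ell^2\setminus\ell^1$, both methods converge weakly in average.

Since $A+B$ need not be maximal, larger sums have been introduced: the *variational sum* of Attouch, Baillon and Théra [1], and the *extended sum* of Revalski and Théra [12]. García Ramos [6] proved that the first contains the second. Moudafi and Théra [10, Theorem 2] considered operators whose domains meet and whose extended sum is maximal and has a zero. For steps in $\ell^2\setminus\ell^1$, they showed that weak cluster points of the averages are zeros of that sum. They obtained convergence when, in addition, the enlargements of $A$ are locally bounded on the solution set.

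Lassonde and Nagesseur [7, Remark 3.6] observed that this last assumption makes every solution a zero of $A+B$. They replaced it by a quantitative condition for a forward-backward algorithm, still with a maximal extended sum. In continuous time, Attouch, Cabot and Czarnecki [2] proved ergodic convergence under an integrability condition on Brézis–Haraux functions at every point of the limit graph. All these arguments compare the orbit with a fixed point of the graph. A point of the variational sum, however, is only a limit of points which move with the step.

Our purpose is to treat the variational sum, and to find the steps for which this is possible. We freeze the moving point on intervals where the steps are nearly equal. This leads to a condition (R) on the steps, which is sufficient for bounded orbits (Theorem 3) and, for nonincreasing steps, necessary (Theorem 6). For equal steps on a bounded time interval, the passage from resolvent convergence to product formulas is the nonlinear Chernoff theorem of Brézis and Pazy [5]. Nearly uniform partitions are studied in the linear case in [3].

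Throughout, $X$ is a real Hilbert space and $A,B:X\rightrightarrows X$ are maximal monotone. For $\lambda>0$ we write $J^A_\lambda=(\mathrm{Id}+\lambda A)^{-1}$ and $A_\lambda=(\mathrm{Id}-J_\lambda^A)/\lambda$, and we put $A_0=A$. Thus $a\in A_\lambda p$ if and only if $a\in A(p-\lambda a)$. For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of $A$ is
$$A^\varepsilon p=\{a:\ \langle a'-a,p'-p\rangle\ge-\varepsilon\ \text{ whenever } a'\in Ap'\}.$$
We assume that

$$\operatorname{Dom}A^\varepsilon\cap\operatorname{Dom}B^\varepsilon\ne\emptyset\quad\text{for some }\varepsilon\ge0.\tag{H}$$

This holds if $\operatorname{Dom}A\cap\operatorname{Dom}B\neq\emptyset$. It also holds for the subdifferentials of two proper lower semicontinuous convex functions $f,g$ with $f+g$ proper.

## 2. Generalized Sums and Splitting Methods

The extended sum is $(A+_eB)p=\bigcap_{\varepsilon>0}\overline{A^\varepsilon p+B^\varepsilon p}$. For $f,g$ as above, $\partial f+_e\partial g=\partial(f+g)$ by [12].

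The variational sum $A+_vB$ is the lower limit of the graphs of $A_\lambda+B_\mu$ as $(\lambda,\mu)\to0$, where $\lambda,\mu\ge0$ and $\lambda+\mu>0$. It is monotone and has a closed graph. Since resolvents are nonexpansive,
$$y\in(A+_vB)p\iff(\mathrm{Id}+A_\lambda+B_\mu)^{-1}(p+y)\to p.\tag{1}$$

We treat the two methods together, labelling them by $\theta\in\{0,1\}$:
$$F_\lambda=J_\lambda^A\circ J_\lambda^B\quad(\text{Passty},\ \theta=0),\qquad F_\lambda=\tfrac12(J_\lambda^A+J_\lambda^B)\quad(\text{barycentric},\ \theta=1).$$
Set $c=2-\theta$ and $R_\mu=(\mathrm{Id}+A_{\theta\mu}+B_\mu)^{-1}$. Let $T$ be the lower limit of the graphs of $A_{\theta\mu}+B_\mu$ as $\mu\downarrow0$. So $T$ is monotone, and $y\in Tp$ means $R_\mu(p+y)\to p$. Using [6] for the middle inclusion, we have
$$A+B\ \subset\ A+_eB\ \subset\ A+_vB\ \subset\ T.$$
If one of these operators is maximal, it equals all those on its right. We put $S=T^{-1}(0)$.

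Given $x_0\in X$, the iterates and their averages are
$$x_n=F_{\lambda_n}x_{n-1},\qquad z_n=\frac1{\sigma_n}\sum_{i=1}^n\lambda_ix_i,\qquad \sigma_n=\sum_{i=1}^n\lambda_i .$$
We always suppose that $0<\lambda_n\le1$, $\lambda_n\to0$ and $\sigma_n\to\infty$. The bound $\lambda_n\le 1$ can be arranged by discarding finitely many terms. Note that $\sum_{i\le n}\lambda_i^2=o(\sigma_n)$.

We now describe the condition on the steps. For a finite interval $P$ of positive integers, let
$$\ell(P)=\sum_{n\in P}\lambda_n,\qquad \mu(P)=\Big(\frac1{|P|}\sum_{n\in P}\lambda_n^2\Big)^{1/2}.$$
The *defect* of $P$ is
$$d(P)=|P|\mu(P)-\ell(P)=\frac1{2\mu(P)}\sum_{n\in P}(\lambda_n-\mu(P))^2.\tag{2}$$
It vanishes when the steps in $P$ are equal. More generally,
$$\max_P\lambda_n\le(1+\eta)\min_P\lambda_n\ \Longrightarrow\ d(P)\le\eta\,\ell(P).\tag{3}$$

Cut $\mathbb N^*$ into consecutive *windows* $I_1,I_2,\dots$, each as long as possible subject to $\ell(I_m)\le1$. Then $\ell(I_m)\to1$. Let $N_m(\eta)$ be the least number of intervals in a partition of $I_m$ of total defect at most $\eta$. Writing $\overline{\operatorname{dens}}$ for upper density in $\mathbb N^*$, our condition is
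$$\lim_{K\to\infty}\ \overline{\operatorname{dens}}\,\{m:\ N_m(\eta)>K\}=0\qquad\text{for every }\eta>0.\tag{R}$$
Thus, on most windows, a bounded number of pieces with nearly constant steps suffices. Proposition 4 gives simple tests for (R).

## 3. The Main Result

We need two estimates. In both, the comparison point is adapted to a parameter $\mu$ which may differ from the step $\lambda$. The case $\mu=0$ of the first is essentially the computation in [10].

**Lemma 1.** *Let $\lambda>0$, $\mu,\varepsilon\ge0$, $a\in A^\varepsilon(p-\theta\mu a)$ and $b\in B^\varepsilon(p-\mu b)$. For $x\in X$ and $x^+=F_\lambda x$,*
$$\|x^+-p\|^2+c\lambda\langle a+b,x^+-p\rangle\le\|x-p\|^2+4\lambda\varepsilon+(\lambda-\mu)^2(\theta\|a\|^2+\|b\|^2).$$

*Proof.* Put $h=B_\lambda x-b$. The definition of $B^\varepsilon$ gives
$$\langle h,x-p\rangle\ge\lambda\|h\|^2+(\lambda-\mu)\langle h,b\rangle-\varepsilon.$$
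Since $J^B_\lambda x-p+\lambda b=x-p-\lambda h$, we obtain
$$\begin{aligned}\|J_\lambda^Bx-p+\lambda b\|^2&\le\|x-p\|^2+2\lambda\varepsilon-\lambda^2\|h\|^2-2\lambda(\lambda-\mu)\langle h,b\rangle\\&\le\|x-p\|^2+2\lambda\varepsilon+(\lambda-\mu)^2\|b\|^2.\end{aligned}\tag{4}$$

If $\theta=1$, the same bound holds for $A$ and $a$. By convexity, the mean of the two right-hand sides bounds $\|x^+-p+\frac\lambda2(a+b)\|^2$, and it remains to expand the square.

If $\theta=0$, then $J_\lambda^Bx=x^++\lambda a'$ with $a'\in Ax^+$. The left-hand side of (4) is at least $\|x^+-p\|^2+2\lambda\langle a'+b,x^+-p\rangle$. We conclude with $\langle a'-a,x^+-p\rangle\ge-\varepsilon$. ∎

**Lemma 2.** *Assume* (H). *Let $w\in X$ and $p_\mu=R_\mu w$. Then $\{p_\mu:0<\mu\le1\}$ is bounded. Moreover, there is $C$ such that, for all $\lambda,\mu\in(0,1]$, $x\in X$ and $x^+=F_\lambda x$,*
$$\|x^+-p_\mu\|^2+c\lambda\langle w-p_\mu,x^+-p_\mu\rangle\le\|x-p_\mu\|^2+C\frac{(\lambda-\mu)^2}{\mu}.\tag{5}$$

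*Proof.* Write $w-p_\mu=a+b$ with $a\in A(p_\mu-\theta\mu a)$ and $b\in B(p_\mu-\mu b)$. By (H), fix $q$, $a_0\in A^\varepsilon q$ and $b_0\in B^\varepsilon q$. Then
$$\langle b-b_0,p_\mu-q\rangle\ge\mu\langle b-b_0,b\rangle-\varepsilon\ge\tfrac\mu2(\|b\|^2-\|b_0\|^2)-\varepsilon.$$
Adding the corresponding inequality for $A$ gives
$$\tfrac\mu2(\theta\|a\|^2+\|b\|^2)\le\langle w-p_\mu-a_0-b_0,p_\mu-q\rangle+\tfrac12(\|a_0\|^2+\|b_0\|^2)+2\varepsilon.$$
The right-hand side is quadratic in $p_\mu$, with leading term $-\|p_\mu\|^2$. Hence $p_\mu$ and $\mu(\theta\|a\|^2+\|b\|^2)$ are both bounded. Now apply Lemma 1 with $\varepsilon=0$. ∎

For $u\in S$, put $\rho_u(\mu)=\|R_\mu u-u\|$, which tends to $0$ with $\mu$, and
$$\omega_u(\lambda)=\inf\big\{\varepsilon+\|a+b\|+\lambda(\|a\|^2+\|b\|^2):\ \varepsilon\ge0,\ a\in A^\varepsilon u,\ b\in B^\varepsilon u\big\}.$$
We say that $u$ satisfies (C) if at least one of the following holds:

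- **(C1)** $\sum_n\lambda_n\omega_u(\lambda_n)<\infty$.
- **(C2)** $\mathbb N^*$ has a partition into consecutive intervals $P_k$ with $\ell(P_k)\le1$ and $\sum_k\big[d(P_k)+\rho_u(\mu(P_k))\big]<\infty$.

Condition (C1) is of the same kind as the hypotheses of [7] and [2]. Condition (C2) does not require $u$ to be a zero of the extended sum.

**Theorem 3.** *Assume* (H), *and let $T$ be maximal monotone, as is the case when $A+_vB$ is. For either method, the following hold.*

1. *If $A+_eB$ is maximal, every weak cluster point of $\{z_n\}$ lies in $S$.*
2. *If* (R) *holds and $\{x_n\}$ is bounded, then $S\neq\emptyset$ and every weak cluster point of $\{z_n\}$ lies in $S$.*
3. *Suppose that $A+_eB$ is maximal or that* (R) *holds. If $S\ne\emptyset$ and* (C) *holds on a dense subset of $S$, then $\{x_n\}$ is bounded and $\{z_n\}$ converges weakly to a point of $S$.*

*Proof.* Part 1 follows the argument of [10], which does not need square summability. Let $\bar z$ be a weak cluster point, $a\in A^\varepsilon p$ and $b\in B^\varepsilon p$. Sum Lemma 1 with $\mu=0$, divide by $\sigma_n$ and pass to the limit. This gives $\langle a+b,\bar z-p\rangle\le4\varepsilon$. Hence $\langle y,\bar z-p\rangle\le0$ whenever $y\in(A+_eB)p$, and maximality gives $\bar z\in S$.

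For part 2, fix $y\in Tp$. Put $w=p+y$ and $\rho(\mu)=\|R_\mu w-p\|$, so that $\rho(\mu)\to0$ as $\mu\downarrow0$. For $P=\{i+1,\dots,l\}$, let
$$\Phi(P)=\|x_l-p\|^2-\|x_i-p\|^2+c\sum_{n\in P}\lambda_n\langle y,x_n-p\rangle .$$
This quantity is additive over adjacent intervals.

Suppose $\ell(P)\le1$, and sum (5) over $P$ with $\mu=\mu(P)$. By (2), the error terms add up to $2Cd(P)$. All the points involved are bounded, so replacing $p_\mu$ by $p$ costs $O(\rho(\mu))$. Boundedness also gives a direct bound on $\Phi(P)$. Thus, with $C_1$ independent of $P$,
$$\Phi(P)\le C_1\min\{1,\ \rho(\mu(P))+d(P)\}.\tag{6}$$

Let $\bar\rho_m=\sup\{\rho(\mu):0<\mu\le\max_{I_m}\lambda_n\}$, which tends to $0$. If $N_m(\eta)\le K$, then (6) and additivity give $\Phi(I_m)\le C_1(K\bar\rho_m+\eta)$. On the other windows we use $\Phi(I_m)\le C_1$. Therefore
$$\limsup_{M\to\infty}\frac1M\sum_{m\le M}\Phi(I_m)\le C_1\eta+C_1\,\overline{\operatorname{dens}}\,\{m:N_m(\eta)>K\}.$$
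Let $K\to\infty$ and then $\eta\to0$. By (R), the left-hand side is nonpositive. For $n\in I_{M+1}$ we have
$$c\,\sigma_n\langle y,z_n-p\rangle\le\|x_0-p\|^2+\sum_{m\le M}\Phi(I_m)+C_1,$$
and $\sigma_n/M\to1$. So $\limsup_n\langle y,z_n-p\rangle\le0$. By maximality of $T$, every weak cluster point lies in $S$. One exists because $\{z_n\}$ is bounded.

For part 3, let $u\in S$ satisfy (C). We claim that there are points $q_n\to u$ and a summable sequence $h_n\ge0$ such that $r_n=\|x_n-q_n\|$ satisfies
$$r_n^2\le(r_{n-1}+h_n)^2+h_n(1+r_n).\tag{7}$$
Under (C1), use Lemma 1 with $\mu=0$, and take $q_n=u$ and $h_n=4\lambda_n\omega_u(\lambda_n)$. Under (C2), put $q_0=u$ and, for $n\in P_k$, put $\mu_n=\mu(P_k)$ and $q_n=R_{\mu_n}u$. Then (5), with $w=u$, yields (7) with
$$h_n=\|q_n-q_{n-1}\|+2\lambda_n\|q_n-u\|+C(\lambda_n-\mu_n)^2/\mu_n .$$
This is summable by (2) and (C2), which proves the claim.

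For large $n$, (7) implies
$$(1-2h_n)(1+r_n^2)\le(1+2h_n)(1+r_{n-1}^2).$$
Hence $r_n$ converges, and so does $\|x_n-u\|$. In particular $\{x_n\}$ is bounded, and part 1 or part 2 applies.

We finish with the Opial–Passty argument [11]. If $u,u'\in S$ satisfy (C), then $\langle x_n,u-u'\rangle$ converges, and so does $\langle z_n,u-u'\rangle$. Any two weak cluster points $\bar z,\bar z'\in S$ therefore satisfy $\langle\bar z-\bar z',u-u'\rangle=0$. By density, $\bar z=\bar z'$. ∎

**Proposition 4.** *Condition* (R) *holds if $\{\lambda_n\}$ is nonincreasing and $\inf_n n\lambda_n>0$. It fails if $n\lambda_n\to0$.*

*Proof.* Let the steps be nonincreasing, with $\lambda_n\ge a/n$ and $a>0$. Cut each window according to the value of $\lfloor\log\lambda_n/\log(1+\eta)\rfloor$. If $n$ is the last index of $I_M$, then (3) gives
$$\sum_{m\le M}N_m(\eta)\le2M+\frac{\log(n/a)}{\log(1+\eta)}=O(M),$$
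because $a\log n\le\sigma_n\le M$. Markov's inequality gives (R).

For the second assertion, let $\ell(I_m)\ge1/2$, and take a partition of $I_m$ into $N=N_m(1/64)$ intervals of total defect at most $1/64$. The numbers $|P|\mu(P)$ add up to at least $1/2$, and those smaller than $16d(P)$ add up to at most $1/4$. So some $P$ satisfies
$$|P|\mu(P)\ge\max\{16d(P),\,1/(4N)\}.$$
By (2), at least half of its indices have $\lambda_n\ge\mu(P)/2$. The largest of these is at least $|P|/2$, so it satisfies $n\lambda_n\ge1/(16N)$. Thus $n\lambda_n\to0$ forces $N_m(1/64)\to\infty$. ∎

**Corollary 5.** *Assume* (H). *In* (a)–(d), *assume also that $A+_vB$ is maximal, so that $S=(A+_vB)^{-1}(0)$.*

- (a) *Let $\sum\lambda_n^2<\infty$, and suppose that $A+_eB$ is maximal or that* (R) *holds. If $S\neq\emptyset$ and the zeros of $A+B$ are dense in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*
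- (b) *If* (R) *holds, $\operatorname{Dom}A\cap\operatorname{Dom}B\ne\emptyset$, and $A$ or $B$ is strongly monotone, then $\{z_n\}$ converges weakly to the unique point of $S$.*
- (c) *Let $\lambda_n=1/n$ and $S\ne\emptyset$. If each $u\in S$ satisfies $\rho_u(\mu)=O(|\log\mu|^{-\gamma})$ as $\mu\downarrow0$ for some $\gamma>3/2$, then $\{z_n\}$ converges weakly to a point of $S$.*
- (d) *If $S$ is nonempty and separable, there are nonincreasing steps in $\ell^2\setminus\ell^1$, depending on $A$ and $B$, for which $\{z_n\}$ converges weakly to a point of $S$ from every $x_0$.*
- (e) *Let $X=\mathbb R^d$, let $A$ and $B$ have semialgebraic graphs, and let $\lambda_n=1/n$. Then $T$ is maximal. If $S\ne\emptyset$, in particular if $A+B$ has a zero, then $\{z_n\}$ converges to a point of $S$. If $A=\partial f$, $B=\partial g$ and $f+g$ is proper and attains its minimum, then $\{z_n\}$ converges to a minimizer.*

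*Proof.* (a) A zero $u$ of $A+B$ has $\omega_u(\lambda)=O(\lambda)$, so it satisfies (C1).

(b) There is $\tau\in(0,1)$ such that $F_\lambda$ is $(1-\tau\lambda)$-Lipschitz for $\lambda\le1$. A point $q$ of both domains satisfies $\|F_\lambda q-q\|\le C\lambda$. By induction, $\|x_n-q\|\le\max\{\|x_0-q\|,C/\tau\}$. The Yosida regularization of order $\mu$ of an $\alpha$-strongly monotone operator is $\alpha/(1+\alpha\mu)$-strongly monotone. So $T$ is strongly monotone and has at most one zero. Apply part 2 of Theorem 3.

(c) Choose $1/\gamma<\tau<2/3$. For large $k$ let $P_k=\{n:k^\tau\le\log n<(k+1)^\tau\}$, and cover the initial indices by singletons. Both $\ell(P_k)$ and $\max_{P_k}|\lambda_n/\mu(P_k)-1|$ are $O(k^{\tau-1})$. Hence $d(P_k)=O(k^{3\tau-3})$ by (2), while $\rho_u(\mu(P_k))=O(k^{-\tau\gamma})$. This proves (C2), and Proposition 4 gives (R).

(d) Let $\{u_i\}$ be dense in $S$. Choose increasing integers $L_k\ge2^k$ with $\rho_{u_i}(1/L_k)\le2^{-k}$ for $i\le k$. For $k=1,2,\dots$, repeat the step $1/L_k$ exactly $L_k$ times. These runs are the windows and have zero defect. So (R) holds, and every $u_i$ satisfies (C2).

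(e) For each $w$, the curve $\mu\mapsto R_\mu w$ on $(0,1]$ is bounded by Lemma 2 and semialgebraic by the Tarski–Seidenberg theorem. By Puiseux expansion, such a curve has a limit $p$ at $0$, with error $O(\mu^\tau)$ for some $\tau>0$ (see [4]). Then $w-p\in Tp$. So $\mathrm{Id}+T$ is onto and $T$ is maximal. Taking $w=u\in S$ gives $\rho_u(\mu)=O(\mu^\tau)$, and the proof of (c) applies. For subdifferentials, $T=\partial(f+g)$. ∎

The local boundedness assumption of [10] implies $S=(A+B)^{-1}(0)$ by [7, Remark 3.6]. Hence part 1 of Theorem 3 and Corollary 5(a) together contain [10, Theorem 2].

## 4. The Necessity of the Step Condition

We now show that, for nonincreasing steps, (R) is exactly the condition under which part 2 of Theorem 3 and Corollary 5(b) are valid.

**Theorem 6.** *Let $\{\lambda_n\}$ be nonincreasing and violate* (R). *There exist a separable Hilbert space, a skew-adjoint linear operator $A$, and an affine, maximal and strongly monotone operator $B$, such that:*

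- *$0\in\operatorname{Dom}A\cap\operatorname{Dom}B$, and $A+_vB$ is maximal with a unique zero $e$;*
- *for both methods and every $x_0$, the sequence $\{x_n\}$ is bounded and $\{z_n\}$ has a weak cluster point different from $e$.*

The construction alternates fast rotations with a projection, as in the quantum Zeno effect [9]. A single step size resonates with at most one rotation, whose influence disappears in the graph limit. When (R) fails, many windows contain many step sizes, and these small influences add up.

*Proof.* **Step 1: choice of the scales.** Write the steps of a window $I_m$ as $t_1\ge\dots\ge t_k$, and put $Q_i=\sum_{l\ge i}t_l^2$. Since $\sum t_l\le1$, we have $Q_i\le t_i\le1/i$. Define
$$i_1=1,\qquad i_{r+1}=\lceil2/Q_{i_r}\rceil\ge2i_r,$$
stopping at the first term larger than $k$. Let $\kappa_m$ be the number of terms not exceeding $k$.

We claim that $\kappa_m\le K$ implies $N_m(\eta)\le C(K,\eta)$. The indices $i_r$ are the left endpoints of $\kappa_m$ intervals partitioning the window, and each such interval $P$ satisfies $|P|\sum_Pt_i^2\le2$. Put $h=\max\{2,4K/\eta\}$ and split $P$ as follows.

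- The steps larger than $h/|P|$ form an interval with at most $2|P|/h^2$ elements. Its defect is at most $2/h$.
- The steps not exceeding $1/(h|P|)$ form an interval of defect at most $1/h$.
- The other steps can be cut into at most $\lceil2\log h/\log(1+1/h)\rceil$ intervals, on each of which they vary by a factor at most $1+1/h$. By (3), their total defect is at most $1/h$.

The total defect in the window is at most $4K/h\le\eta$, which proves the claim.

Since (R) fails, there is therefore $\tau>0$ such that $\overline{\operatorname{dens}}\,\{m:\kappa_m>K\}>2\tau$ for every $K$. Choose $M_0$ so that all steps after $I_{M_0}$ are at most $1/2$. Then choose $M_0<M_1<\cdots$ so that, for each $K\ge1$, at least $\tau M_K$ indices $m\in(M_{K-1},M_K]$ satisfy $\kappa_m>K+2$. Let $\mathcal M$ be the set of all these indices. For $m\in\mathcal M$ we have $\ell(I_m)\ge1/2$, and $\kappa_m\to\infty$ along $\mathcal M$.

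To each $m\in\mathcal M$ attach the pairs $(1/i_r,Q_{i_r})$ with $2\le r\le\kappa_m-1$. Both entries of each pair lie in $[2t_k,t_1/2]$, because
$$2t_k\le2/k\le2/i_{r+1}\le Q_{i_r}\le1/i_r\le Q_1/2\le t_1/2.$$
List all the pairs, in order of $m$ and then of $r$, as $(\alpha_j,\beta_j)_{j\ge1}$. Then
$$0<\beta_j\le\alpha_j\le\tfrac14,\qquad\alpha_{j+1}\le\beta_j/2.\tag{8}$$
Let $\mathcal J_m$ be the set of indices $j$ attached to $m$, and put $\delta_j=|\mathcal J_m|^{-1/2}$ for $j\in\mathcal J_m$. Thus $\delta_j\le1$, $\delta_j\to0$ and $\sum_{\mathcal J_m}\delta_j^2=1$.

Set $w_{n,j}=\min\{\alpha_j,\lambda_n^2/\beta_j\}$. For fixed $m\in\mathcal M$, the sums $W_j=\sum_{n\in I_m}w_{n,j}$ satisfy
$$1\le W_j\le2\quad(j\in\mathcal J_m),\qquad\sum_{j\ge1}\delta_j^2W_j\le6.\tag{9}$$
Indeed, for $j\in\mathcal J_m$ we have $W_j=\sum_l\min\{1/i,t_l^2/Q_i\}$ for some $i=i_r$. The terms with $l<i$ contribute at most $1$, and so do those with $l\ge i$. If $t_i^2/Q_i\ge1/i$, the terms with $l\le i$ add up to $1$. Otherwise those with $l\ge i$ add up to $1$.

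If $j$ is attached to an earlier window, then $W_j\le t_1/\beta_j\le1$. If it is attached to a later one, then $W_j\le k\alpha_j\le\alpha_j/t_k\le1$. By (8), each of these two families has sum at most $2$. This proves (9).

**Step 2: the operators.** Let $X=Y\oplus G\oplus G'$, where the summands have orthonormal bases $(e_j)_{j\ge0}$, $(g_j)_{j\ge1}$ and $(g'_j)_{j\ge1}$. Define $\Gamma:Y\to G$ by
$$\Gamma\xi=\sum_{j\ge1}\sqrt{\alpha_j}\,(\xi_j+\delta_j\xi_0)\,g_j.$$
By (8), $\|\Gamma\|^2\le2\sum\alpha_j\le1$. Hence
$$U\xi=\big((\mathrm{Id}-\Gamma^*\Gamma)^{1/2}\xi,\ \Gamma\xi,\ 0\big)$$
is an isometry of $Y$ onto a closed subspace $V$ of $X$, orthogonal to $G'$.

Put $e=Ue_0$ and $s_j=(\alpha_j\beta_j)^{-1/2}$. Let $A$ be the skew-adjoint operator, with its natural domain, given by
$$A|_Y=0,\qquad Ag_j=s_jg_j',\qquad Ag_j'=-s_jg_j.$$
Let $Bv=v-e+V^\perp$ for $v\in V$, and $Bv=\emptyset$ otherwise. Both operators are maximal monotone, both domains contain $0$, and $e$ is the only zero of $B$. Since $J^A_\lambda0=0$ and $J_\lambda^Bx=\operatorname{proj}_V(x+\lambda e)/(1+\lambda)$, we have $\|x_n\|\le\max\{\|x_0\|,1\}$.

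**Step 3: $A+_vB=B$.** The variational sum is monotone and closed, and $B$ is maximal. So it suffices to prove $y\in(A+_vB)p$ when $p=U\xi$ with $\xi$ finitely supported, and $y=p-e+y'$ with $y'\in V^\perp$.

For $\nu>0$, put $L_\nu=\{j:\beta_j>\nu\}$ and $H_\nu=\{j:\alpha_j<\nu\}$. The set $L_\nu$ is finite, and contains any given $j$ once $\nu$ is small. By (8), at most one index $j\ge1$ belongs to neither set. If there is one, replace $\xi_j$ by $-\delta_j\xi_0$. Call the resulting vector $\xi^\nu$, and set $v=U\xi^\nu$.

Obtain $u$ from $v$ by deleting its components along $g_j$ for $j\in H_\nu$. Then $u\in\operatorname{Dom}A$ and $a=Au\in G'\subset V^\perp$, so $b=v-e+y'-a\in Bv$. As $\nu\to0$, we have $v\to p$ and $a+b\to y$. For small $\nu$,
$$\frac{\|u-v\|^2}{\nu}=\xi_0^2\sum_{j\in H_\nu}\delta_j^2\frac{\alpha_j}\nu,\qquad\nu\|a\|^2=\sum_{j\in L_\nu}(\xi_j+\delta_j\xi_0)^2\frac\nu{\beta_j}.$$
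In each sum, the weights $\alpha_j/\nu$ or $\nu/\beta_j$ add up to at most $2$, and the weight of any fixed index tends to $0$. Since $\delta_j\to0$, both sums tend to $0$. Consequently $\nu\|b\|^2\to0$ too.

Now take $\nu=\max\{\lambda,\mu\}$ and $q=(\mathrm{Id}+A_\lambda+B_\mu)^{-1}(p+y)$. Write $p+y-q=a'+b'$ with $a'\in A(q-\lambda a')$ and $b'\in B(q-\mu b')$. If $\nu=\mu$, monotonicity gives
$$\langle a'-a,q-u\rangle\ge\lambda\langle a'-a,a'\rangle\ge-\frac\nu4\|a\|^2,$$
$$\langle b'-b,q-u\rangle\ge\langle b'-b,\nu b'+v-u\rangle\ge-\frac{\|\nu b+v-u\|^2}{4\nu}.$$
Adding these, we get
$$\|q-u\|^2\le\langle p-u+y-a-b,\,q-u\rangle+o(1),$$
so $q\to p$. If $\nu=\lambda$, exchange the roles of $(A,u,a)$ and $(B,v,b)$. By (1), $y\in(A+_vB)p$.

**Step 4: an energy inequality.** Put $v_n=J^B_{\lambda_n}x_{n-1}\in V$ and $b_n=B_{\lambda_n}x_{n-1}$. Put $u_n=x_n$ if $\theta=0$, and $u_n=J^A_{\lambda_n}x_{n-1}$ if $\theta=1$. Let $a_n=Au_n$. Then
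$$x_n-x_{n-1}=-\tfrac c2\lambda_n(a_n+b_n),\qquad v_n-u_n=\lambda_n(a_n-\theta b_n),\qquad v_n-x_n=\tfrac c2(v_n-u_n).\tag{10}$$
Define
$$D_n=\lambda_n^2(\|a_n\|^2+\|b_n\|^2),\qquad E_n=D_n+\lambda_n\|v_n-e\|^2.$$
By (10), $\|v_n-x_n\|^2\le2D_n$. We have $\langle a_n,u_n\rangle=0$ and $\langle b_n,v_n\rangle=\langle v_n-e,v_n\rangle$. Expanding the squares in the two resolvent steps, and using convexity when $\theta=1$, gives
$$\|x_{n-1}\|^2-\|x_n\|^2\ge c\big(\lambda_n\langle v_n-e,v_n\rangle+D_n/2\big).$$
Moreover,
$$\langle v_n-e,v_n\rangle=\|v_n-e\|^2+\langle x_n-e,e\rangle+\langle v_n-x_n,e\rangle,$$
and $\lambda_n\|v_n-x_n\|\le D_n/4+2\lambda_n^2$. Summation yields
$$\frac14\sum_{i\le n}E_i\le\|x_0\|^2+\sigma_n\langle e-z_n,e\rangle+2\sum_{i\le n}\lambda_i^2.\tag{11}$$

**Step 5: each selected window uses a fixed amount of energy.** Fix $m\in\mathcal M$ and let $E=\sum_{n\in I_m}E_n$. We show that $E\ge23^{-2}$.

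Define $D_{n,j}$ like $D_n$, with $a_n$ and $b_n$ projected onto $\operatorname{span}\{g_j,g_j'\}$. By (10), the projection of $v_n-u_n$ onto this plane has squared norm at most $2D_{n,j}$. Put $\Delta_j=\sum_{n\in I_m}D_{n,j}$, so that $\sum_j\Delta_j\le E$. Let $\zeta_n=U^*v_n-e_0$, with coordinates $\zeta_{n,j}$. Note that $\|\zeta_n\|=\|v_n-e\|$.

Since $v_n\perp g_j'$, the definitions of $A$ and $U$ give
$$\langle a_n,g_j\rangle=s_j\langle v_n-u_n,g_j'\rangle,$$
$$\sqrt{\alpha_j}\big(\zeta_{n,j}+\delta_j(1+\zeta_{n,0})\big)=\langle v_n,g_j\rangle=\langle v_n-u_n,g_j\rangle+s_j^{-1}\langle a_n,g_j'\rangle.$$
Both coordinates of $\lambda_na_n$ in the plane are at most $\sqrt{D_{n,j}}$ in modulus, and $w_{n,j}=\alpha_j\min\{1,\lambda_n^2s_j^2\}$. Therefore
$$\lambda_n\sqrt{\alpha_j}\,|\langle a_n,g_j\rangle|\le\sqrt{2w_{n,j}D_{n,j}},\tag{12}$$
$$w_{n,j}\big(\zeta_{n,j}+\delta_j(1+\zeta_{n,0})\big)^2\le(1+\sqrt2)^2D_{n,j}\le6D_{n,j}.\tag{13}$$

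Next, $U^*b_i=\zeta_i$ and $U^*a_i=\sum_j\sqrt{\alpha_j}\langle a_i,g_j\rangle(e_j+\delta_je_0)$. For $l<n$ in $I_m$, (10) gives
$$\zeta_n-\zeta_l=U^*(v_n-x_n)-U^*(v_l-x_l)-\frac c2\sum_{l<i\le n}\lambda_i(U^*a_i+\zeta_i).\tag{14}$$
For $j\ge0$, set
$$Z_j=\max_{n\in I_m}|\zeta_{n,j}|,\qquad\chi_j=\Big(\sum_{n\in I_m}\big(\langle U^*(v_n-x_n),e_j\rangle^2+\lambda_n\zeta_{n,j}^2\big)\Big)^{1/2}.$$
Then $\sum_j\chi_j^2\le2E$. Since $\ell(I_m)\ge1/2$, we also have $\min_{n\in I_m}|\zeta_{n,j}|\le\sqrt2\,\chi_j$.

Consider the $j$th coordinate of (14). Each of the two boundary terms is at most $\chi_j$ in modulus, and so is $\sum\lambda_i\zeta_{i,j}$. We bound the remaining sum by (12), the Cauchy–Schwarz inequality and (9). This gives
$$Z_j\le5\chi_j+\sqrt{2W_j\Delta_j}\le5\chi_j+2\sqrt{\Delta_j}\qquad(j\in\mathcal J_m),$$
$$Z_0\le5\chi_0+\sum_{j\ge1}\delta_j\sqrt{2W_j\Delta_j}\le5\sqrt{2E}+\sqrt{12E}.$$

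For $j\in\mathcal J_m$, sum (13) over the window. Since $W_j\ge1$, some $n\in I_m$ satisfies $|\zeta_{n,j}+\delta_j(1+\zeta_{n,0})|\le\sqrt{6\Delta_j}$. Hence
$$\delta_j\le\sqrt{6\Delta_j}+Z_j+\delta_jZ_0.$$
Taking Euclidean norms over $j\in\mathcal J_m$, we obtain
$$1\le\big(\sqrt6+5\sqrt2+2+5\sqrt2+\sqrt{12}\big)\sqrt E\le23\sqrt E.$$

**Step 6: conclusion.** Let $n$ be the last index of $I_{M_K}$. By Step 5,
$$\sum_{i\le n}E_i\ge23^{-2}\tau M_K\ge23^{-2}\tau\sigma_n.$$
Letting $K\to\infty$ in (11), we find $\limsup_n\langle e-z_n,e\rangle>0$. The bounded sequence $\{z_n\}$ therefore has a weak cluster point different from $e$. ∎

**Remark 7.** By Proposition 4, Theorem 6 applies to $\lambda_n=1/(n\log(n+2))$, which lies in $\ell^2\setminus\ell^1$. So the cluster point statement of [10, Theorem 2] becomes false if one merely replaces the extended sum by the variational sum. For the pair just constructed, part 1 of Theorem 3 shows that $A+_eB$ is not maximal, so [10] does not apply to it. Nevertheless, with the steps $1/n$, Corollary 5(b) gives $z_n\rightharpoonup e$.

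We have proved the necessity of (R) only for nonincreasing steps. We do not claim that condition (C), the exponent $3/2$, or the boundedness assumption in part 2 of Theorem 3 is optimal.
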